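\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Optimal independence testing with missing responses in reproducing kernel Hilbert spaces, with an unknown missing data mechanism and arbitrarily small response probabilities}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}

Matabuena, F\'elix, Meijide-Garcia and Gude proposed a weighted Hilbert-Schmidt independence test for studies with missing responses. Their main theorem states that the test, calibrated by the bootstrap, is consistent when the response probability is logistic and the weights have regularly varying tails. We construct a test for the same problem with stronger guarantees. It maximizes a penalized criterion over a model of the missing data mechanism and is calibrated by permutation. We prove that: i) its level is controlled at every sample size, and it is consistent against every alternative with positive response probabilities, even if the model is wrong; ii) under a logistic model, or a single-index model with unknown monotone link, it detects dependence at the best rate available to a statistician who knows the mechanism, with no condition on the tails of the weights; iii) in the logistic model with $s\le p^{1/2-\varepsilon}$ active covariates out of $p$, it attains the minimax separation rate. This rate is the one for a known mechanism plus $(s\log p/n)^{\gamma/(1+\gamma)}$, where $\gamma$ is the tail exponent of the response probability. For larger $s$, our bounds match up to an arbitrarily small power of $s$.

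\section*{Motivation and outline contributions}

In a cohort study, the patients least likely to return for follow-up may be those in whom a baseline variable and the outcome are most strongly associated. Discarding incomplete records dilutes such an association. Inverse probability weighting (IPW) restores it, but the weights have to be estimated, and they are largest where there are fewest responses. A consistency theorem does not say how much is lost in this way. Our goal is to find the smallest dependence in the full population that can be detected, and to reach it with one test that needs neither a model for the outcome nor a truncation threshold.

\section{Introduction}

The Hilbert-Schmidt independence criterion (HSIC) \cite{gretton} measures dependence through embeddings in a reproducing kernel Hilbert space (RKHS). With complete data, its permutation test is consistent \cite{rindt}, and minimax rates are known both for smooth densities \cite{albert,kbw} and for separation in the criterion itself \cite{kimschrab}.

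Motivated by a diabetes cohort, Matabuena et al.\ \cite{source} extended the HSIC to missing responses by IPW and calibrated it with Efron's bootstrap. Their Theorem 2 assumes a correct logistic model, asymptotic normality of its maximum likelihood estimator, regularly varying weights and square-integrable kernels. Its conclusion is asymptotic and concerns a fixed distribution. This is the result that we improve.

\subsection{Inverse weighting with small response probabilities}

When response probabilities approach zero, a mean may not be estimable at the rate $n^{-1/2}$ \cite{khan}, and IPW estimators can have non-Gaussian limits \cite{mawang}. Dorn \cite{dorn} recovers asymptotically valid $t$-tests by thresholding a doubly robust estimator, under polynomial tail bounds and rate conditions on the two nuisance estimators. Mou et al.\ \cite{mou} obtain instance-optimal estimators when the outcome regression belongs to an RKHS. These works treat scalar functionals. Here the hypothesis is independence, and the conditional law of the outcome is unrestricted.

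\subsection{RKHS tests with missing data}

Complete cases are known to retain the conditional law of the response \cite{koul}, and the validity of independence tests after deleting incomplete records has been studied in causal discovery \cite{tu}. Our statements on level and consistency follow easily from this known idea. The new part of the paper is the statistic and the optimal rates.

Recent high-dimensional independence tests for incomplete data are justified when missingness is completely at random \cite{cuparic}. For mechanisms that depend on covariates, the closest results come from causal inference. Luedtke and Chung \cite{luedtke} give a general theory of one-step estimation and confidence sets for Hilbert-valued parameters, and doubly robust kernel tests are developed in \cite{martinez,leman}. These guarantees are asymptotic, and they require square-integrable influence functions and accurate nuisance estimators. Sun and Dubey \cite{sun} prove finite-sample calibration and power bounds for a kernel test of equality of regression functions, with the minimax rate $n^{-1/2}$ in a fixed Gaussian model. Their discrepancy is multiplied by the propensity, so it discounts rarely observed subpopulations. We know of no earlier result on optimal separation in the full-population HSIC when responses are missing.

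\subsection{Summary of the results}\label{sec:summary}

The data come from $n$ independent copies of $(X,Y,R)\in V\times\Rb\times\{0,1\}$, where $V$ is a standard Borel space and $Y$ is seen only if $R=1$. As in \cite{source}, we always assume $R\perp Y\mid X$. Write
\[
\pi(x)=\Pb(R=1\mid X=x),\qquad F(t)=\Pb(\pi(X)\le t),\qquad h=\sqrt{HSIC(P_{X,Y},P_XP_Y)}.
\]
The difficulty of the problem is described by the unique root $\omega_n\in[n^{-1/2},1]$ of
\begin{equation}\label{eq:omega}
\omega=E\min\Big\{1,\frac1{n\omega\,\pi(X)}\Big\},
\qquad\text{equivalently}\qquad
n\omega^2=E\min\Big\{n\omega,\frac1{\pi(X)}\Big\}.
\end{equation}
Existence and uniqueness hold because the right side of the first equation is continuous and nonincreasing in $\omega$. If $E[1/\pi(X)]<\infty$, then $n\omega_n^2\to E[1/\pi(X)]$. In general, $\omega_n\to0$ as soon as $\pi(X)>0$ almost surely.

\begin{itemize}
\item \underline{Level and consistency} (Theorem \ref{thm:main}(a,b)). The test has level at most $\alpha$ for every $n$ and every $\pi$. It is consistent against every alternative with $\pi(X)>0$ almost surely. The model, tail and moment assumptions of \cite{source} are not needed.

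\item \underline{Optimal power for each mechanism} (Theorems \ref{thm:main}(c) and \ref{thm:oracle}). If $\pi$ belongs to a model of complexity $D$, the test has any prescribed power once $h\ge C\sqrt D\,\omega_n$. The bound holds for every $n$ and has an additive term for misspecification. With Gaussian kernels, no test detects all alternatives with $h\ge c\,\omega_n$, even if $\pi$ and $P_X$ are known.

\item \underline{The cost of an unknown mechanism} (Theorem \ref{thm:logistic}). In the sparse logistic model with $F(t)\le At^\gamma$, we determine the minimax separation rate up to constants. The test attains it without knowing $A$ or $\gamma$. The rate is displayed in Section \ref{sec:logistic}.
\end{itemize}

\section{Missing data models}

\subsection{Testing statistical independence}\label{sec:test}

Let $K_X,K_Y$ be measurable kernels with separable RKHSs $H_X,H_Y$. Put $k_x=K_X(\cdot,x)$ and $l_y=K_Y(\cdot,y)$. We use bounded kernels, scaled so that
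\begin{equation}\label{eq:diam}
\|k_x-k_{x'}\|\le1,\qquad\|l_y-l_{y'}\|\le1.
\end{equation}
By the \emph{Gaussian kernel} we mean $\frac12e^{-|x-x'|^2}$, with the bandwidth absorbed in the norm. It satisfies \eqref{eq:diam} and is characteristic on $\Rb^p$ and on every separable Hilbert space \cite{wynne}. Thus boundedness excludes none of the alternatives covered in \cite{source}.

With $\phi_X=Ek_X$ and $\phi_Y=El_Y$, we have $h=\|\Sigma\|\le1$, where $\Sigma=E[(k_X-\phi_X)\otimes(l_Y-\phi_Y)]$. For a function $w$ on $V$, write $w_i=w(X_i)$ and
\begin{equation}\label{eq:cov}
\Sh(w)=\frac1n\sum_{i=1}^nR_iw_i\,(k_{X_i}-\bar k)\otimes(l_{Y_i}-\bar l).
\end{equation}
Here $\bar k$ is the mean of $k_{X_i}$ over all cases, and $\bar l$ is the mean of $l_{Y_i}$ over the complete cases ($\bar l=l_0$ if there are none). The squared norm of \eqref{eq:cov} is a weighted empirical HSIC, computable from the two Gram matrices.

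A \emph{model} is a nonempty class $\Pi$ of measurable functions $q:V\to[0,1]$, together with a number $D\ge1$ that measures its size. For $q\in\Pi$ and $M\ge1$, let $w_{q,M}=\min\{1/q,M\}$. Define
\begin{equation}\label{eq:T}
\Lambda(w)=\frac12\|\Sh(w)\|+\frac1n\sum_{i=1}^n(\log w_i-R_iw_i),
\qquad
T=\sup_{q\in\Pi,\;M\ge1}\Big\{\Lambda(w_{q,M})-\frac{DM}n\Big\}.
\end{equation}
The function $w\mapsto\log w-\pi w$ is largest at $1/\pi$, so the sum in $\Lambda$ favors the true weights. It is the density-ratio criterion of Nguyen, Wainwright and Jordan \cite{nwj}. The penalty $DM/n$ selects the truncation level. The factor $1/2$ ensures that raising the weight of a complete case adds at most half as much to the norm term as it costs in the term $R_iw_i$. In particular $\Lambda(w_{q,M})\le\log M$, and $T$ is finite.

Given $\alpha\in(0,1)$ and an integer $B\ge2/\alpha-1$, the test has three steps.
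\begin{enumerate}
\item Compute $T$ and the complete-case statistic $T_0=\|\Sh(1)\|$.
\item Draw independent uniform permutations $\sigma_1,\dots,\sigma_B$ of $\{i:R_i=1\}$. For each one, replace $Y_i$ by $Y_{\sigma_b(i)}$, keep all $(X_i,R_i)$ fixed, and compute the statistics $T^{\sigma_b}$ and $T_0^{\sigma_b}$. The maximization is repeated for each permutation.
\item Reject independence if $\min\{p_0,p_1\}\le\alpha/2$, where
\[
p_0=\frac{1+\#\{b:T_0^{\sigma_b}\ge T_0\}}{B+1},\qquad
p_1=\frac{1+\#\{b:T^{\sigma_b}\ge T\}}{B+1}.
\]
\end{enumerate}
The statistic $T$ gives the optimal rates, and $T_0$ preserves consistency when the model is wrong. Permutation was set aside in \cite{source} as invalid in general, but the scheme above is valid under the assumption $R\perp Y\mid X$ made there.

\subsection{Models of the missing data mechanism}\label{sec:models}

Let $[z]_m=\min\{\max\{z,m\},2m\}$, and let $\mathcal N$ denote covering numbers. For the power bound we assume that, for some $L<\infty$ and $\nu\in(0,2)$,
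\begin{equation}\label{eq:E}
\log\mathcal N\big(r,\{[1/q]_m/m:q\in\Pi\},L_2(Q)\big)\le LD\,r^{-\nu}
\tag{E}
\end{equation}
for all $m\ge1$, $r>0$ and finitely supported probability measures $Q$. The condition allows the members of $\Pi$ to be arbitrarily close to zero. For measurability, we always assume that $\Pi$ has a countable subclass whose restrictions to any finite set are dense in those of $\Pi$. This holds in the two examples below. In both we use the bound $\log\mathcal N(r)\le Cv\log(e/r)$, $r\le1$, for a $[0,2]$-valued VC-subgraph class of index $v$ \cite[Theorem 2.6.7]{vdvw}.

\begin{itemize}
\item \underline{Logistic models}. Let $\Pi_{p,s}$ consist of the functions $q(x)=(1+e^{-u_0-u^Tx})^{-1}$ on $\Rb^p$ in which $u$ has at most $s$ nonzero entries. The model of \cite{source} is $\Pi_{p,p}$. For each of the $\binom ps$ supports, $[1/q]_m/m$ is a fixed monotone function of an element of an $(s+1)$-dimensional vector space, which gives a VC index of order $s$. Hence \eqref{eq:E} holds with $D=s\log(ep/s)$, for every $\nu\in(0,2)$, with $L$ depending only on $\nu$.

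\item \underline{Single-index models}. Let $q(x)=g(u^Tx)$, where $u\in\Rb^p$ and the monotone link $g$ are both arbitrary. The level sets of $f=[1/q]_m/m$ are half-spaces or trivial sets, and $f$ is within $1/K$ of $1+K^{-1}\sum_{i\le K}1\{f\ge1+i/K\}$. Take $K=\lceil2/r\rceil$ and cover each indicator to accuracy $r/2$. The entropy is then at most $Cpr^{-1}\log(e/r)$, so \eqref{eq:E} holds with $D=p$ and $\nu=3/2$.
\end{itemize}

We measure misspecification by
\[
\eta=\inf_{q\in\Pi}E\,\frac{|\pi(X)-q(X)|}{\min\{\pi(X),q(X)\}}\qquad(0/0=0),
\]
which vanishes if $\pi\in\Pi$.

\section{Logistic model analysis}\label{sec:logistic}

\subsection{Problem description}

Use Gaussian kernels, and fix $\gamma>0$, $A>1$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\mathcal P$ be the set of laws with $\pi\in\Pi_{p,s}$ and $F(t)\le At^\gamma$ for all $t>0$. Nothing else is assumed about the law of $(X,Y)$. The minimax separation $\rho_n^*$ is the infimum of the $\rho>0$ for which some test has level at most $\alpha$ at every null law in $\mathcal P$, and power at least $1-\beta$ at every law in $\mathcal P$ with $h\ge\rho$. Since $h\le1$, we have $\rho_n^*\le1$.

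\subsection{Results}

For $2\le s\le p^{1/2-\varepsilon}$, Theorem \ref{thm:logistic} gives
\begin{equation}\label{eq:rate}
\rho_n^*\asymp\min\Big\{1,\ \psi_n+\Big(\frac{s\log p}n\Big)^{\frac\gamma{1+\gamma}}\Big\},
\qquad
\psi_n=\begin{cases}
n^{-1/2},&\gamma>1,\\
\sqrt{\log(en)/n},&\gamma=1,\\
n^{-\gamma/(1+\gamma)},&\gamma<1.
\end{cases}
\end{equation}
The term $\psi_n$ is present even when $\pi$ is known, and the second term is the cost of not knowing it. In this range of $s$, uniformly consistent testing is possible if and only if $s\log p=o(n)$. When $\gamma>1$, the complete-data rate $n^{-1/2}$ is attainable if and only if $s\log p=O(n^{(\gamma-1)/(2\gamma)})$.

In the full model $s=p$, the second term lies between constant multiples of $(p^{1-\varepsilon}/n)^{\gamma/(1+\gamma)}$ and $(p/n)^{\gamma/(1+\gamma)}$, for every small $\varepsilon>0$. For fixed $p$, which is the setting of \cite{source}, the minimax rate is exactly $\psi_n$.

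\section{Discussion}

The power bound comes from optimizing the weights and the dependence criterion together. A wrong choice of weights can gain only a centered fluctuation in a permuted statistic, while it pays a quadratic price in the fitting term. A similar second-order effect is known in semiparametric estimation \cite{hirshberg,gu}, and we control it with the offset symmetrization of Liang, Rakhlin and Sridharan \cite{liang}. What we add is a decomposition over the levels of both the candidate weight and the true probability. It handles unbounded weights without logarithmic losses.

The lower bound for a known mechanism is a two-point modulus argument in the manner of Donoho and Liu \cite{donoho}. For an unknown mechanism we combine the standard second-moment method for sparse priors \cite{baraud} with a hidden direction and vanishing moments, a device used in \cite{dks}.

Several limitations remain. First, we do not close the gap of $s^{\varepsilon}$ when $s$ is of order $\sqrt p$ or larger. Second, \eqref{eq:T} is a nonconvex problem. Any numerical approximation applied in the same way to every permuted sample keeps the level, but our power bound is for the supremum, and its constants are not optimized. Third, $R\perp Y\mid X$ must hold for the same $X$ that is being tested. Finally, our theorems concern a new test, and we make no claim about the rate of the bootstrap test of \cite{source}.

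\section{Conclusion and practical implications}

When missingness depends only on the tested covariates, no model of the mechanism is needed for a valid and consistent independence test. The role of such a model is to provide power against dependence in subpopulations that seldom respond. With a correct model of fixed complexity, the test above recovers this power at the best possible rate, however small the response probabilities are.

\section*{Appendix A: Level, consistency and power}

Constants $c,C>0$ may change from line to line. We write $\sigma$ for a uniform random permutation of the complete cases, and a superscript $\sigma$ for a quantity computed from the permuted sample. Note that $\bar l$ does not change under permutation. We write $\Sh(f1_I)$ when the sum in \eqref{eq:cov} is restricted to $i\in I$, and we put $\theta=2/(2+\nu)$.

The first two lemmas are standard in kind. We prove them in the form that we need.

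\begin{lemma}\label{lem:perm}
Let $a_1,\dots,a_N\in H_X$ and $z_1,\dots,z_N\in H_Y$, with $\sum z_i=0$ and $\|z_i-z_j\|\le1$. For a uniform permutation $\sigma$ of $\{1,\dots,N\}$, put $U=\sum a_i\otimes z_{\sigma(i)}$ and $|a|^2=\sum\|a_i\|^2$. Then $E\|U\|^2\le2|a|^2$ and $\Pb(\|U\|>t|a|)\le2e^{-t^2/4}$ for $t>0$.
\end{lemma}

\begin{proof}
We have $EU=0$. Reveal $\sigma(1),\sigma(2),\dots$ in turn, and let $d_i$ be $z_{\sigma(i)}$ minus its conditional mean given the past, so that $\|d_i\|\le1$. Revealing $\sigma(i)$ changes the conditional mean of each later $z_{\sigma(j)}$ by $-d_i/(N-i)$. The Doob martingale of $U$ therefore has increments $(a_i-\bar a_{>i})\otimes d_i$ for $i<N$, where $\bar a_{>i}$ is the mean of $a_{i+1},\dots,a_N$. The updating formula for a sum of squares gives
\[
\sum_{i<N}\frac{N-i}{N-i+1}\|a_i-\bar a_{>i}\|^2=\sum_{i\le N}\|a_i-\bar a\|^2\le|a|^2.
\]
So the increments have deterministic bounds $c_i$ with $\sum c_i^2\le2|a|^2$. Orthogonality gives the first claim. The second follows from the inequality $\Pb(\|U\|\ge x)\le2\exp(-x^2/(2\sum c_i^2))$ for Hilbert-valued martingales \cite[Theorem 3.5]{pinelis}.
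\end{proof}

\begin{lemma}\label{lem:chain}
Let $0\in\mathcal F\subset\Rb^N$ satisfy $\log\mathcal N(r\sqrt N,\mathcal F,|\cdot|)\le L'Dr^{-\nu}$ for all $r>0$, where $|\cdot|$ is the Euclidean norm. Let $G$ be a random linear map from $\Rb^N$ to a Hilbert space, with $\Pb(\|Gf\|>t|f|)\le2e^{-t^2/4}$ for all $f\in\Rb^N$ and $t>0$. Then, for every $c>0$,
\[
E\sup_{f\in\mathcal F}\{\|Gf\|-c|f|^2\}\le C(L',\nu,c)\,D^\theta N^{1-\theta}.
\]
\end{lemma}

\begin{proof}
We may assume $N\ge1$. Put $r_0^2=D^\theta N^{1-\theta}\ge1$ and $Z(r)=\sup\{\|Gf\|:f\in\mathcal F,\ |f|\le r\}$. Every subset of $\mathcal F$ has entropy at most $Cr_0^{2+\nu}x^{-\nu}$ at Euclidean scale $x$. The real process $\|Gf\|$ has sub-Gaussian increments and vanishes at $0$. Dudley's tail bound \cite[Theorem 8.1.6]{vershynin} states that, with probability at least $1-2e^{-t^2}$,
\[
Z(r)\le C\Big(\int_0^r(r_0^{2+\nu}x^{-\nu})^{1/2}\,dx+tr\Big).
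\]
For $r\ge r_0$ the right side is at most $C(1+t)r_0r$, so $EZ(r)^4\le C(r_0r)^4$. The supremum in the statement is at most
\[
Z(r_0)+\sum_{j\ge1}\big(Z(2^jr_0)-c4^{j-1}r_0^2\big)_+.
\]
Since $(z-y)_+\le z^4/y^3$ for $z\ge0$ and $y>0$, its expectation is at most $Cr_0^2\sum_{j\ge0}4^{-j}$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\mathcal F$ be a class of functions $V\to[-1,1]$ that contains $0$ and satisfies $\log\mathcal N(r,\mathcal F,L_2(Q))\le L'Dr^{-\nu}$ for all $r>0$ and all finitely supported $Q$. For a set $I\subset\{1,\dots,n\}$ determined by the covariates, define
\[
\Gamma(I)=\sup_{f\in\mathcal F}\Big\{\frac n2\|\Sh^\sigma(f1_I)\|+\sum_{i\in I}f_i(\pi_i-R_i)-\frac1{32}\sum_{i\in I}\pi_if_i^2\Big\}\ge0.
\]
Then $E\,\Gamma(I)\le C(L',\nu)\,D^\theta\big(E\sum_{i\in I}\pi_i\big)^{1-\theta}$.
\end{lemma}

\begin{proof}
Let $N_I=\sum_IR_i$ and $c=1/96$. Then $\Gamma(I)\le\Gamma_1+\Gamma_2$, where
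\begin{align*}
\Gamma_1&=\sup_f\Big\{n\|\Sh^\sigma(f1_I)\|-c\sum_IR_if_i^2\Big\},\\
\Gamma_2&=\sup_f\sum_I\{f_i(\pi_i-R_i)+cR_if_i^2-3c\pi_if_i^2\}.
\end{align*}
Given the data, apply Lemma \ref{lem:perm} with $a_i=1\{i\in I\}f_i(k_{X_i}-\bar k)$ and $z_i=l_{Y_i}-\bar l$, for $i$ ranging over all complete cases. Lemma \ref{lem:chain}, on the coordinates $\{i\in I:R_i=1\}$, then gives $E\Gamma_1\le CD^\theta EN_I^{1-\theta}$.

For $\Gamma_2$, condition on the covariates and take an independent copy $R'$ of the vector $R$. Put $g=2cf^2-f$. This is a $2$-Lipschitz function of $f$, and $|g|\le2|f|$. The sum that defines $\Gamma_2$ is the expectation over $R'$ of
\[
\sum_Ig_i(R_i-R_i')-c\sum_I(R_i+R_i')f_i^2.
\]
Apply Jensen's inequality, and exchange $R_i$ with $R_i'$ according to independent fair signs $e_i$. The second sum is unchanged by these exchanges, so
\[
E\Gamma_2\le2E\sup_f\sum_IR_i\Big(e_ig_i-\frac c4g_i^2\Big).
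\]
Given the covariates and $R$, Hoeffding's inequality and Lemma \ref{lem:chain} apply to the class of the functions $g$. They give $E\Gamma_2\le CD^\theta EN_I^{1-\theta}$. Finally, $EN_I^{1-\theta}\le(EN_I)^{1-\theta}$ and $EN_I=E\sum_I\pi_i$.
\end{proof}

The next lemma is the main step. It shows that, after permutation, maximizing over all weights and all truncation levels gains little over the true truncated weights. It does not require $\pi\in\Pi$.

\begin{lemma}\label{lem:layers}
Assume \eqref{eq:E}. Let $0<\gamma<2/\nu$, and let $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:delta}
F\Big(\frac{zD}{n\delta}\Big)\le\delta z^\gamma\qquad\text{for all }z\ge1.
\end{equation}
Let $M_0=2^J$ be the power of two in $[n\delta/D,\,2n\delta/D)$, and put $v=\min\{1/\pi,M_0\}$. For every $\tau\in(0,1)$, with probability at least $1-\tau$,
\[
T^\sigma\le\Lambda^\sigma(v)+C(L,\nu,\gamma,\tau)\,\delta.
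\]
\end{lemma}

\begin{proof}
Taking $z=1$ in \eqref{eq:delta} shows that $D/(n\delta)<1$, so $J\ge1$. We also have
\begin{equation}\label{eq:M0}
\delta\le DM_0/n<2\delta,\qquad F(z/M_0)\le\delta\max\{1,z\}^\gamma\quad(z>0).
\end{equation}

\emph{Step 1: layers of the weight.} For $z\ge1$,
\[
z=1+\sum_{j\ge0}([z]_{2^j}-2^j),\qquad\log z=\sum_{j\ge0}\log([z]_{2^j}/2^j).
\]
Let $w=w_{q,M}$. For the layer $m=2^j$, put $f=([w]_m-[v]_m)/m$, which takes values in $[-1,1]$. Linearity of $\Sh^\sigma$ and the triangle inequality give $\Lambda^\sigma(w)-\Lambda^\sigma(v)\le\sum_j\Delta_j(w)$, where
\begin{equation}\label{eq:Delta}
n\Delta_j(w)=\frac{nm}2\|\Sh^\sigma(f)\|+\sum_{i=1}^n\Big\{\log\frac{[w_i]_m}{[v_i]_m}-mR_if_i\Big\}.
\end{equation}
Note that $\Delta_j(w)=0$ when $2^j\ge\max\{M,M_0\}$.

Fix $j$, and let $\mathcal F$ consist of $0$ and all the functions $f$ obtained as $q$ and $M$ vary. We have $[w]_m=\min\{[1/q]_m,[M]_m\}$. Combining a cover from \eqref{eq:E} with a grid for $[M]_m/m\in[1,2]$ shows that $\mathcal F$ satisfies the hypothesis of Lemma \ref{lem:block}, with $L'$ depending only on $L$ and $\nu$.

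\emph{Step 2: levels of the true probability.} Put $b_\ell=2^{\ell+1}/m$ for $\ell\ge1$. Split the indices into
\[
I_1=\{i:\pi_i\le b_1\},\qquad I_\ell=\{i:b_\ell/2<\pi_i\le b_\ell\}\quad(\ell\ge2),
\]
and split the norm in \eqref{eq:Delta} accordingly by the triangle inequality.

Consider $I_1$, where $m\pi_i\le4$. The second derivative of the logarithm is at most $-1/(4m^2)$ on $[m,2m]$. Hence
\[
\log\frac{[w_i]_m}{[v_i]_m}\le\frac{mf_i}{[v_i]_m}-\frac{f_i^2}8
\le m\pi_if_i-\frac{m\pi_if_i^2}{32}+mf_i\Big(\frac1{[v_i]_m}-\pi_i\Big).
\]
If $j<J$, then $[v_i]_m=[1/\pi_i]_m$ and the last term is nonpositive. Indeed, $f_i\ge0$ when $1/\pi_i<m$, $f_i\le0$ when $1/\pi_i>2m$, and the parenthesis vanishes otherwise. If $j\ge J$, then $[v_i]_m=m$ and $0\le f_i\le1$, so the last term is at most $1\{\pi_i\le1/M_0\}$. Since $m=4/b_1$, the contribution of $I_1$ to \eqref{eq:Delta} is at most
\[
\frac4{b_1}\Gamma(I_1)+1\{j\ge J\}\,\#\{i:\pi_i\le1/M_0\}.
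\]

On $I_\ell$ with $\ell\ge2$ we have $v_i<m$, so $[v_i]_m=m$ and $0\le f_i\le1$. Use $n\|\Sh^\sigma(f1_{I_\ell})\|\le\sum_{I_\ell}R_if_i$ and $\log(1+f_i)\le f_i$, and then $m/2\ge4/b_\ell$ and $b_\ell/4\le\pi_i/2$. The contribution of $I_\ell$ is at most
\[
\sum_{I_\ell}f_i\Big(1-\frac m2R_i\Big)
\le\frac4{b_\ell}\sum_{I_\ell}f_i\Big(\frac{b_\ell}4-R_i\Big)
\le\frac4{b_\ell}\sum_{I_\ell}\Big\{f_i(\pi_i-R_i)-\frac{\pi_if_i^2}2\Big\}
\le\frac4{b_\ell}\Gamma(I_\ell).
\]

Let $S_j=\sup_{q,M}\Delta_j(w_{q,M})_+$. Since $E\sum_{I_\ell}\pi_i\le nb_\ell F(b_\ell)$, Lemma \ref{lem:block} yields
\[
ES_j\le C\sum_{\ell\ge1}\Big(\frac D{nb_\ell}\Big)^\theta F(b_\ell)^{1-\theta}+\delta\,1\{j\ge J\}.
\]

\emph{Step 3: summation.} Put $z_\ell=M_0b_\ell=2^{\ell+1+J-j}$ and
\[
\zeta=\theta-\gamma(1-\theta)=\frac{2-\gamma\nu}{2+\nu}>0.
\]
By \eqref{eq:M0}, the $\ell$th term is at most $2\delta z_\ell^{-\zeta}$ if $z_\ell\ge1$, and at most $2\delta z_\ell^{-\theta}$ otherwise. Therefore
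\[
ES_j\le C\delta\,2^{-\zeta(J-j)}\quad(j<J),\qquad ES_j\le C\delta\,2^{\theta(j-J)}\quad(j\ge J).
\]
Let $\theta'=(1+\theta)/2\in(\theta,1)$ and
\[
W=\sum_{j<J}S_j+\sum_{j\ge J}2^{-\theta'(j-J)}S_j.
\]
Then $EW\le C\delta$, so $W\le C\delta/\tau$ with probability at least $1-\tau$. For any $M$, put $x=\max\{1,M/M_0\}$. Only layers with $2^{j-J}<x$ contribute, so $\sum_j\Delta_j(w_{q,M})\le x^{\theta'}W$. Moreover, $DM/n\ge\delta(x-1)$. On the event above,
\[
T^\sigma-\Lambda^\sigma(v)\le\delta\sup_{x\ge1}\Big\{\frac C\tau x^{\theta'}-(x-1)\Big\},
\]
and the supremum is finite because $\theta'<1$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $R\perp Y\mid X$ and \eqref{eq:diam}, and consider the test of Section \ref{sec:test} with any model $(\Pi,D)$.
\begin{enumerate}
\item[(a)] If $X\perp Y$, the test rejects with probability at most $\alpha$, for every $n$ and every $\pi$.
\item[(b)] If the kernels are characteristic, $\pi(X)>0$ almost surely, and $X$ and $Y$ are dependent, the rejection probability tends to one.
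\item[(c)] Assume \eqref{eq:E}, and let $\beta\in(0,1)$ and $0<\gamma<2/\nu$. There is $C=C(\alpha,\beta,L,\nu,\gamma)$ such that, for every $n$, every law and every $\delta>0$ satisfying \eqref{eq:delta}, the test rejects with probability at least $1-\beta$ whenever
\[
h\ge C(\omega_n+\delta+\eta).
\]
For every law, one may take $\gamma=1$ and $\delta=\sqrt D\,\omega_n$. If $F(t)\le At^\gamma$ for all $t>0$, one may take $\delta=A^{1/(1+\gamma)}(D/n)^{\gamma/(1+\gamma)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Together, $X\perp Y$ and $R\perp Y\mid X$ imply $Y\perp(X,R)$. Given all the pairs $(X_i,R_i)$, the observed responses are thus independent and identically distributed. Hence $(T,T^{\sigma_1},\dots,T^{\sigma_B})$ is exchangeable, and $\Pb(p_1\le\alpha/2)\le\alpha/2$. The same holds for $p_0$, and a union bound finishes the proof.

For the other parts, note that $p_1>\alpha/2$ requires $T^{\sigma_b}\ge T$ for at least $\lfloor\alpha(B+1)/2\rfloor\ge\alpha(B+1)/4$ indices $b$. By Markov's inequality,
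\begin{equation}\label{eq:markov}
\Pb(p_1>\alpha/2)\le\frac4\alpha\,\Pb(T^\sigma\ge T),
\end{equation}
and likewise for $p_0$ and $T_0$.

(b) We first recall why $\Sigma=0$ implies independence. For each $g\in H_Y$, the signed measure $S\mapsto\Cov(1_S(X),g(Y))$ then has mass zero and embedding zero, so it vanishes. Repeating the argument in $y$ for each fixed $S$ gives independence.

The law of $(X,Y)$ given $R=1$ has density $\pi(x)/E\pi(X)$ with respect to $P_{X,Y}$. This density is positive and depends only on $x$, so one law is a product if and only if the other is. The cross-covariance $\Sigma_1$ of the complete-case law is therefore nonzero. By the law of large numbers, $T_0\to\Pb(R=1)\|\Sigma_1\|>0$ almost surely. Lemma \ref{lem:perm} gives $E(T_0^\sigma)^2\le2/n$, and \eqref{eq:markov} applies.

(c) If $\delta\ge1$ the claim is vacuous for $C>1$, since $h\le1$. Otherwise, take $M_0$ and $v$ from Lemma \ref{lem:layers}. We need three estimates at the weight $v$.

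First, $v\le\max\{1,M_0/(n\omega_n)\}\min\{n\omega_n,1/\pi\}$, $\pi v\le1$ and $M_0/n\le2\delta$. By \eqref{eq:omega},
\begin{equation}\label{eq:var}
\frac{E[\pi v^2]}n\le\frac{Ev}n\le\max\{\omega_n^2,2\delta\omega_n\}\le(\omega_n+\delta)^2.
\end{equation}
Lemma \ref{lem:perm} then gives $E\|\Sh^\sigma(v)\|\le\sqrt2(\omega_n+\delta)$.

Second, write $\tilde k=k_X-\phi_X$, $\tilde l=l_Y-\phi_Y$, and $\Pb_n$ for the sample mean. Then
\[
\Sh(v)=\Pb_n[Rv\,\tilde k\otimes\tilde l]-\Pb_n[Rv\,\tilde k]\otimes(\bar l-\phi_Y)-(\bar k-\phi_X)\otimes\Pb_n[Rv\,(l_Y-\bar l)].
\]
We have $0\le1-\pi v\le1\{\pi\le1/M_0\}$. By $R\perp Y\mid X$ and \eqref{eq:M0}, the expectations of the first two sample means are within $\delta$ of $\Sigma$ and of $0$, respectively. By \eqref{eq:var}, each of them deviates from its expectation by at most $\omega_n+\delta$ in mean norm. Also $\|\bar l-\phi_Y\|\le1$. Conditioning on the covariates shows that the third term has mean norm at most $E\|\bar k-\phi_X\|\le n^{-1/2}\le\omega_n$. Thus $E\|\Sh(v)-\Sigma\|\le4(\omega_n+\delta)$.

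Third, for $q\in\Pi$ put $w=w_{q,M_0}$ and $\varrho=|\pi-q|/\min\{\pi,q\}$. The ratio $w/v$ lies between $(1+\varrho)^{-1}$ and $1+\varrho$. So $|\log(w/v)|\le\varrho$ and $\pi|w-v|\le\varrho$, which give $E|\Lambda(w)-\Lambda(v)|\le\frac52E\varrho$. Since $T\ge\Lambda(w)-2\delta$ for every $q$, we get $E(\Lambda(v)-T)_+\le2\delta+\frac52\eta$.

Finally, $\Lambda(v)-\Lambda^\sigma(v)=\frac12(\|\Sh(v)\|-\|\Sh^\sigma(v)\|)$. Apply Markov's inequality to the three estimates, and use Lemma \ref{lem:layers}, allowing a failure probability of $\alpha\beta/16$ each time. With probability at least $1-\alpha\beta/4$,
\[
T-T^\sigma\ge\tfrac12h-C'(\omega_n+\delta+\eta).
\]
The right side is positive if $C>2C'$, and \eqref{eq:markov} gives the stated power.

It remains to check the two choices of $\delta$. If $\delta=\sqrt D\,\omega_n$ and $\pi\le zD/(n\delta)$ with $z\ge1$, then $\min\{1,1/(n\omega_n\pi)\}\ge1/(z\sqrt D)$. Markov's inequality and \eqref{eq:omega} give $F(zD/(n\delta))\le z\delta$. For the second choice, $A(zD/(n\delta))^\gamma=\delta z^\gamma$.
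\end{proof}

\section*{Appendix B: Optimality}

Both kernels are now Gaussian, and $\alpha+\beta<1$. We use two standard facts. The total variation distance is at most $\frac12\sqrt{\chi^2}$. Also, if a mixture of null laws and a mixture of alternatives are at total variation distance less than $1-\alpha-\beta$, no test has level $\alpha$ at all those null laws and power $1-\beta$ at all those alternatives.

\begin{theorem}\label{thm:oracle}
Let $V$ be a separable Hilbert space, and suppose that neither $P_X$ nor $P_Y$ is a point mass. There is $c=c(P_X,P_Y,\alpha,\beta)>0$ with the following property. For every $n$ and every $\pi$, there is an alternative with covariate law $P_X$, mechanism $\pi$ and $h\ge c\,\omega_n$, against which every test of level $\alpha$ at $(P_X\otimes P_Y,\pi)$ has power less than $1-\beta$.
\end{theorem}

\begin{proof}
Choose a unit vector $u$ such that $\langle u,X\rangle$ is not constant. For all $x$,
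\[
K_X(x,u)K_X(x,-u)=e^{-2}K_X(x,0)^2,
\]
whereas the strict Cauchy-Schwarz inequality gives $\phi_X(u)\phi_X(-u)>e^{-2}\phi_X(0)^2$. The set $\{t\in\Rb^3:t_1t_2=e^{-2}t_3^2\}$ is closed. Hence the functions $f_z(x)=K_X(x,z)-\phi_X(z)$ satisfy
\[
|f_u(x)|+|f_{-u}(x)|+|f_0(x)|\ge c_X>0\qquad\text{for all }x,
\]
where $c_X$ depends only on $P_X$.

Let $b_0=\min\{1,1/(n\omega_n\pi)\}$, so that $Eb_0=\omega_n$. For some $z\in\{u,-u,0\}$ we have $E[b_0|f_z|]\ge c_X\omega_n/3$. Put $b=b_0\operatorname{sign}f_z$ and $g=1_S-P_Y(S)$, where $0<P_Y(S)<1$. For $\tau\in(0,1)$, let $Y$ given $X=x$ have density $1+\tau b(x)g(y)$ with respect to $P_Y$. Under this law,
\[
\Sigma=\tau\,E[b(X)(k_X-\phi_X)]\otimes\int g(y)\,l_y\,dP_Y(y).
\]
The integral is nonzero because $K_Y$ is characteristic. Since $\|k_z\|\le1$, the expectation has norm at least $E[bf_z]\ge c_X\omega_n/3$.

The $\chi^2$ divergence of one observation from the null is at most
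\[
\tau^2E[\pi b_0^2]\le\frac{\tau^2Eb_0}{n\omega_n}=\frac{\tau^2}n.
\]
For the whole sample it is at most $e^{\tau^2}-1$. Take $\tau$ small in terms of $1-\alpha-\beta$.
\end{proof}

For the logistic model, fix $\varepsilon\in(0,1/6]$ and let $2\le s\le p$. Put $D=s\log(ep/s)$, so that $D\le p$, and
\[
D_\varepsilon=D\quad\text{if }s\le p^{1/2-\varepsilon},\qquad D_\varepsilon=D^{1-\varepsilon}\quad\text{otherwise}.
\]
We will hide the dependence along the unknown logistic direction, so that it averages to zero among the complete cases but not in the population.

Let $\xi$ be standard normal with density $\varphi$, and fix an integer $m>8/\varepsilon$. Choose $b:\Rb\to[-1,1]$, vanishing outside $[0,1]$, with
\[
E[b(\xi)\xi^j]=0\quad(0\le j<m),\qquad E[b(\xi)e^{-\xi}]\ne0.
\]
A multiple of the residual of $e^{-x}$ after projection on the polynomials of degree less than $m$ in $L_2([0,1],\varphi)$ has these properties. Since $Eb(\xi-r)=e^{-r^2/2}E[b(\xi)e^{-r\xi}]$, there are $c_b>0$ and $\tau_b\in(0,1/2]$ such that
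\begin{equation}\label{eq:b}
|Eb(\xi-r)|\ge c_b\qquad\text{whenever }|r-1|\le\tau_b.
\end{equation}
For nonzero $u\in\Rb^{p-1}$, put $b_u(z)=b(\langle u,z-u\rangle/|u|)$. For $\iota\in\{0,1\}$, let $Q_u^\iota$ be the law of $(Z,Y)\in\Rb^{p-1}\times\{-1,1\}$ with $Z\sim N(u,I)$ and $E[Y\mid Z]=\iota\,b_u(Z)$.

\begin{lemma}\label{lem:mixture}
For all large $D$, there are an integer $N\ge c(\varepsilon)D_\varepsilon$ and a prior on the vectors $u$ with at most $s-1$ nonzero entries and $\big||u|-1\big|\le\tau_b$, such that the total variation distance between the mixtures of $(Q_u^0)^{\otimes N}$ and of $(Q_u^1)^{\otimes N}$ tends to zero as $D\to\infty$, uniformly in $s$ and $p$.
\end{lemma}

\begin{proof}
Let $\Phi(a,a',\rho)=E[b(a+\xi)b(a'+\xi')]$, where $\xi,\xi'$ are jointly standard normal with correlation $\rho$. Their density satisfies $\partial_\rho\varphi_\rho=\partial_x\partial_y\varphi_\rho$. So every partial derivative of $\Phi$ of order less than $m$ at the origin is, up to sign, a product of two integrals $\int b\,\varphi^{(j)}$ with $j<m$, and it vanishes. Taylor's theorem near the origin, together with $|\Phi|\le1$ elsewhere, gives
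\begin{equation}\label{eq:Phi}
|\Phi(a,a',\rho)|\le C\max\{|a|,|a'|,|\rho|\}^m.
\end{equation}

\emph{Case $s\le p^{1/2-\varepsilon}$.} Let $u=(s-1)^{-1/2}1_S$, where $S$ is a uniform subset of size $s-1$ of the $p-1$ coordinates. Let $Q_*$ be the product of $N(0,I)$ and a fair sign. The density of $Q_u^\iota$ with respect to $Q_*$ is $e^{\langle u,z\rangle-1/2}(1+\iota yb_u(z))$. For two independent draws $u,u'$, put $\rho=\langle u,u'\rangle=|S\cap S'|/(s-1)$. The inner product of the two densities in $L_2(Q_*)$ is
\[
e^\rho\big(1+\iota\Phi(\rho,\rho,\rho)\big)\le e^{C_1\rho}.
\]
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite[Theorem 4]{hoeffding}. The $\chi^2$ divergence of either mixture from $Q_*^{\otimes N}$ therefore satisfies
\[
1+\chi^2\le Ee^{C_1N\rho}\le\exp\Big\{\frac{(s-1)^2}{p-1}e^{C_1N/(s-1)}\Big\}.
\]
Take $N=\lfloor\varepsilon(s-1)\log p/C_1\rfloor$, which is at least $cD$ for large $D$. Since $(s-1)^2/(p-1)\le p^{-2\varepsilon}$, the right side is at most $\exp(p^{-\varepsilon})$. This tends to one because $p\ge D$.

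\emph{Case $s>p^{1/2-\varepsilon}$.} Put $d=s-1$ and $N=\lfloor d^{1-\varepsilon/2}\rfloor$. Here $p\le s^3$ and $D\le s\log(es^2)$, so $d\to\infty$ and $N\ge cD^{1-\varepsilon}$. We use only $d$ coordinates, the others being pure noise. Start with the prior $u\sim N(0,I_d/d)$. Conditioning it on $||u|-1|\le\tau_b$ changes each mixture by $o(1)$ in total variation, so it suffices to treat the Gaussian prior.

The sample $Z_1,\dots,Z_N$ has the same law under both mixtures. The posterior of $u$ given this sample is $N(\kappa\bar Z,I/(N+d))$, where $\kappa=N/(N+d)\le d^{-\varepsilon/2}$. The likelihood ratio of the two mixtures is the posterior mean of $\prod_i(1+Y_ib_u(Z_i))$. Averaging its square over the fair signs $Y_i$ gives
\begin{equation}\label{eq:chi}
1+\chi^2=E\prod_{i=1}^N\big(1+b_u(Z_i)b_{u'}(Z_i)\big),
\end{equation}
where $u,u'$ are conditionally independent posterior draws. Unconditionally, they are centered and jointly Gaussian, with covariances $I/d$ and cross-covariance $\kappa I/d$.

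Given $(u,u')$, the density of the sample is proportional to
\[
\exp\Big\{-\frac12\sum_i|Z_i-\bar Z|^2-\frac N2|\bar Z-u|^2-\frac{N+d}2|u'-\kappa\bar Z|^2\Big\}.
\]
Thus $\bar Z\sim N(\mu,I/(N(1+\kappa)))$ with $\mu=(u+u')/(1+\kappa)$. The residuals $Z_i-\bar Z$ are independent of $\bar Z$ and are distributed as in an independent standard normal sample.

The product in \eqref{eq:chi} is nonnegative and depends only on the projection of the sample on the plane spanned by $u$ and $u'$. On this plane, the density of the conditional law relative to that of an independent $N(\mu,I)$ sample is $(1+\kappa)\exp(-N\kappa|\bar Z-\mu|^2/2)$, which is at most $1+\kappa$. Hence
\[
1+\chi^2\le(1+\kappa)\,E\big(1+\Phi(a,a',\rho)\big)^N,
\]
where
\[
\rho=\frac{\langle u,u'\rangle}{|u||u'|},\qquad a=\frac{\rho|u'|-\kappa|u|}{1+\kappa},\qquad a'=\frac{\rho|u|-\kappa|u'|}{1+\kappa}.
\]

Each of $|u|^2$, $|u'|^2$ and $\langle u,u'\rangle$ is an average of $d$ independent variables with bounded sub-exponential norm, and their means are $1$, $1$ and $\kappa$. By Bernstein's inequality, outside an event of probability at most $C\exp(-cd^{1-\varepsilon/4})$, we have $|u|,|u'|\in[1/2,2]$ and $|\langle u,u'\rangle|\le2d^{-\varepsilon/8}$. In that case $|a|,|a'|,|\rho|\le Cd^{-\varepsilon/8}$. By \eqref{eq:Phi},
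\[
1+\chi^2\le(1+\kappa)\Big\{\exp(CNd^{-m\varepsilon/8})+C2^N\exp(-cd^{1-\varepsilon/4})\Big\}\longrightarrow1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:logistic}
In the setting of Section \ref{sec:logistic}, for all $n\ge1$ and $2\le s\le p$,
\[
c\min\Big\{1,\ \psi_n+\Big(\frac{D_\varepsilon}n\Big)^{\frac\gamma{1+\gamma}}\Big\}\le\rho_n^*\le
C\min\Big\{1,\ \psi_n+\Big(\frac Dn\Big)^{\frac\gamma{1+\gamma}}\Big\}.
\]
The constants depend only on $\alpha,\beta,\gamma,A$ and, for $c$, on $\varepsilon$. The upper bound is attained by the test of Section \ref{sec:test} with the model $(\Pi_{p,s},D)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:omega},
\begin{equation}\label{eq:int}
n\omega_n^2\le1+A\int_1^{n\omega_n}y^{-\gamma}\,dy.
\end{equation}
The right side is at most $C$, $C\log(en)$ or $C(n\omega_n)^{1-\gamma}$, according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. Thus $\omega_n\le C\psi_n$. Apply Theorem \ref{thm:main}(c) with $\nu=\min\{1,1/\gamma\}$, $\eta=0$ and the second choice of $\delta$. The test itself does not depend on $\nu$.

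\emph{Lower bound, first term.} Let $X=(\logit(U^{1/\gamma}),0,\dots,0)$ with $U$ uniform on $(0,1)$, and let $\logit\pi(x)=x^1$. Then $F(t)=t^\gamma$ on $[0,1]$, and \eqref{eq:int} is an equality with $1$ in place of $A$. Together with $n\omega_n\ge\sqrt n$, this gives $\omega_n\ge c\psi_n$. Theorem \ref{thm:oracle}, applied in dimension one with $Y$ a fair sign, yields $\rho_n^*\ge c\psi_n$.

\emph{Lower bound, second term.} Since $n^{-\gamma/(1+\gamma)}\le\psi_n$, the previous step covers bounded $D$. Put $\tau=(1-\alpha-\beta)/3$. We may assume that $D$ is so large that the distance in Lemma \ref{lem:mixture} is at most $\tau$. Take $N$ and the prior from that lemma, and set
\[
t=\min\{1/2,(\tau N/n)^{1/(1+\gamma)}\},\qquad a=t^\gamma/C_2,\qquad\pi_0=A^{-1/\gamma}.
\]
The constant $C_2\ge2$ and a scale $\lambda>0$ are chosen below. For each $u$ and $\iota$, define a law by drawing $G\sim\mathrm{Bernoulli}(a)$ and proceeding as follows.
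\begin{itemize}
\item If $G=0$, let $X=0$, let $R\sim\mathrm{Bernoulli}(\pi_0)$, and let $Y$ be an independent fair sign.
\item If $G=1$, let $R\sim\mathrm{Bernoulli}(t)$, $Z\mid R\sim N(Ru,I_{p-1})$ and $X=(1,\lambda Z)$. Let $Y$ be a sign with $E[Y\mid Z,R]=\iota\,b_u(Z)$.
\end{itemize}

We first check that these laws belong to $\mathcal P$. By construction $R\perp Y\mid X$. When $G=1$, Bayes' formula gives
\[
\logit\pi(X)=\logit t+\langle u,Z\rangle-|u|^2/2.
\]
So $\logit\pi$ is affine on the support of $X$, with intercept $\logit\pi_0$ and at most $s$ nonzero slopes. Also, $1/\pi\le1+t^{-1}e^{|u|^2/2-\langle u,Z\rangle}$ when $G=1$, and $|u|\le2$. We can therefore choose $C_2=C_2(\gamma)$ such that $E[\pi^{-\gamma}\mid G=1]\le C_2t^{-\gamma}$. Markov's inequality gives $F(y)\le y^\gamma$ for $y<\pi_0$, and $Ay^\gamma\ge1$ for $y\ge\pi_0$.

Next we compute the separation. If $\iota=0$, then $X\perp Y$. If $\iota=1$, then $\Sigma=\Cov(k_X,Y)\otimes(l_1-l_{-1})/2$, and
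\[
\Cov(G,Y)=a(1-a)\{t\,Eb(\xi)+(1-t)Eb(\xi-|u|)\}.
\]
Since $Eb(\xi)=0$, \eqref{eq:b} shows that this has absolute value at least $c_ba/4$. Let $e_1$ be the first coordinate vector. Then $\Cov(k_{Ge_1},Y)=\Cov(G,Y)(k_{e_1}-k_0)$. Moreover, $\|k_x-k_{x'}\|\le|x-x'|$ gives
\[
\|\Cov(k_X,Y)-\Cov(k_{Ge_1},Y)\|\le2a\lambda(\sqrt p+2).
\]
For $\lambda$ small enough, chosen independently of $u$, every alternative therefore satisfies
\[
h\ge ca\ge c'\min\{1,(D_\varepsilon/n)^{\gamma/(1+\gamma)}\}.
\]

Finally we compare the two mixtures. The law of the indicators $(G_i,R_i)$ does not depend on $(u,\iota)$. Given these indicators, the only observed data whose law depends on $(u,\iota)$ are the pairs $(Z_i,Y_i)$ with $G_i=R_i=1$. They are independent draws from $Q_u^\iota$, independent of the remaining data. Their number exceeds $N$ with probability at most $nat/N\le\tau$. When it is at most $N$, Lemma \ref{lem:mixture} bounds the conditional distance by $\tau$, because discarding observations cannot increase total variation. The two mixtures are thus at distance at most $2\tau<1-\alpha-\beta$. Combining the two lower bounds completes the proof.
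\end{proof}

\end{document}
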